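\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Haus}{{\rm Haus}}
\newcommand{\Leb}{{\rm Leb}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\cP}{{\cal P}}
\let\hat\widehat
\let\tilde\widetilde

\begin{document}

\begin{center}
{\bf\Large SINGULAR FEATURES AT ALMOST EVERY THRESHOLD}\\
\vspace{.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\em A singular feature is the part of a $d$-dimensional density ridge in $\R^D$
on which an eigensignature of the Hessian exceeds a threshold.
The existing convergence theorem assumes that the eigenvalues are distinct and that
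the feature is a Lipschitz function of the threshold.
We remove both assumptions and find the best possible rate without them.
For a density with $s\geq d+2$ derivatives, the plug-in feature converges in Hausdorff
distance at rate $(\log n/n)^{(s-2)/(2s+D)}$ at every threshold outside a closed null set.
With a threshold selected from the data, this rate holds uniformly and is minimax.
When $3<s<d+2$, the minimax rate is exactly the $d$-th root of this quantity.
The optimal exponent therefore jumps at $s=d+2$.}
\end{quote}

\section{Introduction}

Suppose that we observe independent draws $X_1,\ldots,X_n$ from a density $p$ on $\R^D$.
\citet{GPVW16}, henceforth GPVW, look for $d$-dimensional structure in such data by
computing the ridge $R$ of the density and keeping the points where a signature $S$,
built from the eigenvalues of the Hessian, is large.
Their target is the {\em singular feature}
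$R^\dagger(T)=\{x\in R:\ S(x)\geq T\}$.
Their main result (Theorem 3) is that the kernel plug-in estimator with bandwidth $h$ satisfies
\begin{equation}\label{eq::old}
\Haus\bigl(\hat R^\dagger(T),R^\dagger(T)\bigr)
=O_P\left(h^2+\sqrt{\frac{\log n}{nh^{D+6}}}\right).
\end{equation}
It rests on seven assumptions: five derivatives (A1), a suitable kernel (A2),
a well-conditioned ridge (A3, A4), distinct eigenvalues (A5), Lipschitz dependence of
$R^\dagger(t)$ on $t$ at $t=T$ (A6), and small signatures away from the ridge (A7).

Assumption (A6) sets aside the difficulty that distinguishes a feature from a ridge.
Picture a stretch of ridge, far from the rest of the feature, on which the signature peaks just below $T$.
An arbitrarily small error in the Hessian can put a piece of it into the estimate, and then the
Hausdorff error is large. In this paper we ask how many thresholds behave like this,
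and what can be achieved if nothing is assumed about the behavior of $S$ along the ridge.

We assume that $p$ has H\"older smoothness $s>3$ and that the sharp part of its ridge is
nondegenerate, a weaker requirement than (A3) and (A4).
We do not assume (A5), (A6) or (A7). For $1\leq d<D$ put
\begin{equation}\label{eq::rate}
\rho_n=\left(\frac{\log n}{n}\right)^{\frac{s-2}{2s+D}}\ \ {\rm if}\ s\geq d+2,
\qquad
\rho_n=\left(\frac{\log n}{n}\right)^{\frac{s-2}{d(2s+D)}}\ \ {\rm if}\ s<d+2 .
\end{equation}
Our results are as follows.
\begin{enumerate}
\item If $s\geq d+2$, then (A6) holds automatically outside a closed null set of thresholds,
of Hausdorff dimension at most $d/(s-2)$. At all other thresholds the plug-in feature converges
as fast as the estimated Hessian (Theorems \ref{thm::stable} and \ref{thm::ae}).
\item For every $s>3$, a simple rule picks a threshold in any given interval at which the error is
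$O(\rho_n)$, uniformly over the model (Theorem \ref{thm::uniform}).
\item No estimator improves on $\rho_n$, even if it may choose its own threshold.
When $s<d+2$, every estimator is this slow, along a subsequence, for one fixed density and a
set of thresholds of positive measure (Theorem \ref{thm::lower}).
\end{enumerate}
For comparison take $s=5$, as in GPVW. The best exponent of $\log n/n$ available from
(\ref{eq::old}) is $2/(D+10)$. For $d\leq 3$ and almost every threshold we get $2/(D+8)$ with the
Gaussian kernel and $3/(D+10)$ with a fourth order kernel, without (A5)--(A7).
For $d\geq 4$, dropping (A6) changes the minimax exponent to $3/(d(D+10))$.
The densities that force this slow rate all have their features in the same known plane,
so the loss is due to the filtering step alone.

\smallskip
{\em Related Work.}
For the unfiltered ridge, convergence at the rate of the Hessian goes back to \citet{GPVW14}.
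Limit theory and confidence regions are developed in \citet{CGW15}, \citet{QP16} and \citet{Q23};
the last paper allows ridges to intersect.
Algorithms with guarantees are studied by \citet{QP21} and by \citet{Q26}, who proves the Hessian rate
for the ``stable ridge.''
In view of this work, it is no surprise that $D+6$ can be replaced by $D+4$ in (\ref{eq::old})
when (A6) is assumed. Our contribution is the theory without (A6).
We know of no rate for the filtered ridge other than (\ref{eq::old}).

Hausdorff estimation of density level sets is usually studied at a fixed level, under a growth
condition that plays the role of (A6) \citep{T97,SSN09}.
\citet{C06} obtains results at almost every level for the volume of the symmetric difference.
Selecting a threshold at which a level set changes least is the idea behind the maximally stable regions of
\citet{M04}; see also \citet{R12}.

Our upper bounds use the method of \citet{Y83}, who controls nearly critical values by polynomial
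approximation on small cubes. The borderline case $s=d+2$ parallels the endpoint Sard theorem of \citet{B93};
see also \citet{BKK}. The signature is not differentiable, so these theorems do not apply directly.
Nonsmooth Sard theorems for other classes of functions are due to \citet{BDLS07}, \citet{I07} and \citet{BDDR16}.
Our lower bound combines a staircase in the tradition of \citet{W35} and \citet{G85} with the
hidden-bump mixtures used in nonparametric testing \citep{IS03}.

\smallskip
{\em Outline.}
Section \ref{sec::background} recalls ridges and signatures, and Section \ref{sec::model} defines the model.
Section \ref{sec::estimation} describes the estimator and the choice of threshold.
Section \ref{sec::examples} constructs densities with many unstable thresholds.
The upper and lower bounds are proved in Section \ref{sec::theory}.
Section \ref{sec::discussion} lists some open questions.

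\section{Background: Ridges and Signatures}
\label{sec::background}

Fix $1\leq d<D$ and $s>3$, and write $k=s-2$.
The H\"older norm $\|\cdot\|_s$ is the largest supremum norm of the derivatives of order at most
$\lceil s\rceil-1$, plus the H\"older constant, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$.
We look for features in a compact window $W\subset\R^D$ with nonempty interior.
Let $f$ be either $p$ or $\log p$; all results hold for both choices.
Let $g$ and $H$ be the gradient and Hessian of $f$, and let $\lambda_1\geq\cdots\geq\lambda_D$ be the eigenvalues of $H$.

Let ${\cal Z}$ be the set of pairs $(g,H)$ such that $V^Tg=0$ for some matrix $V$ whose columns are
orthonormal eigenvectors of $H$ for $\lambda_{d+1},\ldots,\lambda_D$. This set is closed. The ridge is
$$
R=\bigl\{x\in W:\ (g(x),H(x))\in{\cal Z},\ \lambda_{d+1}(x)<0\bigr\}.
$$
Where $\lambda_d>\lambda_{d+1}$, the projector $L=VV^T$ is a smooth function of $H$, and the ridge equation
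reads $G=0$ with $G=Lg$.

With $\mu_i=\max(-\lambda_i,0)$, the signature is $S(x)=\sigma(H(x))$, where
$$
\sigma(H)=\frac{\mu_{d+1}^2}{\mu_D}\prod_{i=1}^d\left(1-\frac{\mu_i}{\mu_D}\right)
$$
and $\sigma=0$ if $\mu_D=0$. This expression has bounded partial derivatives on the cone
$0\leq\mu_1\leq\cdots\leq\mu_D$. By Weyl's inequality, $\sigma$ is therefore Lipschitz on the space of symmetric matrices.
It is also semialgebraic. Since $\sigma\leq\mu_{d+1}$, the inequality $S\geq t>0$ forces $\lambda_{d+1}\leq -t$.
Hence $R^\dagger(t)=\{x\in R:\ S(x)\geq t\}$ is compact for $t>0$.

\smallskip
{\bf Remark:}
The general formulas in GPVW print $\lambda_{D-d}$ for $\lambda_{d+1}$ in the ridge and $\lambda_d$ for $\lambda_D$
in the signature. We follow their worked cases. As in their asymptotic theory, one Hessian is used for both objects.

\smallskip
Balls $B(x,r)$ are closed, and $A\oplus r=\bigcup_{x\in A}B(x,r)$.
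The Hausdorff distance $\Haus(A,A')$ is the infimum of the $r$ for which $A\subset A'\oplus r$ and $A'\subset A\oplus r$.
If exactly one of the two sets is empty, we define it to be ${\rm diam}(W)$.

\section{Regular Features and Stable Thresholds}
\label{sec::model}

Fix $0<T_0<T_1<T_2$. Thresholds range over $I=[T_1,T_2]$, and we write $T_*=(T_0+T_1)/2$.

\subsection{Regularity}

Let $p$ be a $C^3$ density, positive on $W$ if $f=\log p$.
We call $p$ {\em regular} if each $x\in R^\dagger(T_0)$ is interior to $W$ and satisfies
$$
\lambda_d(x)>\lambda_{d+1}(x),\qquad {\rm rank}\,\nabla G(x)=D-d .
$$
Differentiating $G=LG$ shows that $\nabla G=L\nabla G$ at such points, so $\nabla G$ and $V^T\nabla G$ have the same rank.
Where the signature is below $T_0$, the ridge is free to branch or degenerate.

\smallskip
{\bf Remark:}
Assumptions (A3) and (A4) of GPVW say that, near the entire ridge, $\lambda_{d+1}<-\beta$,
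$\lambda_d-\lambda_{d+1}>\beta$ and $\|(\Id-L)g\|\,\|H'\|_{\max}<\beta^2/(2D^{3/2})$, where $\|H'\|_{\max}$ is the largest
absolute third partial derivative. As in Lemma 3 of \citet{GPVW14}, a unit vector $z$ in the range of $L$ at a ridge point then satisfies
$$
z^T(\nabla G)z=z^THz+z^T(\partial_zL)g\leq-\beta+D^{3/2}\|H'\|_{\max}\|g\|/\beta<-\beta/2 .
$$
So (A3) and (A4) imply regularity for any window that contains the ridge in its interior.

\smallskip
Uniform statements need a quantitative version. Let $\cP(M)$ be the set of densities such that:

\smallskip
(B1) $\|p\|_s\leq M$ and, if $f=\log p$, then $p\geq 1/M$ on $W$.

\smallskip
(B2) Whenever $x\in W$, $S(x)\geq T_0$ and $\dist((g(x),H(x)),{\cal Z})\leq 1/M$, the ball $B(x,1/M)$ lies in $W$, and
the gap $\lambda_d(x)-\lambda_{d+1}(x)$ and the $D-d$ singular values of $V(x)^T\nabla G(x)$ are at least $1/M$.

\smallskip
These classes increase with $M$. By the next lemma, their union contains every regular density with $\|p\|_s<\infty$.

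\begin{lemma}\label{lem::open}
If $p$ is regular, there is an $M$ such that (B2) holds for every density within $1/M$ of $p$ in $C^3(W)$.
\end{lemma}

\begin{proof}
Otherwise there are $p_j\to p$ in $C^3(W)$ and points $x_j\in W$ at which $p_j$ violates (B2) with $M=j$.
A subsequence of the $x_j$ converges to some $x$. Since ${\cal Z}$ is closed and $\sigma$ is continuous, $x\in R^\dagger(T_0)$.
By regularity at $x$, the distance to the boundary, the gap and the singular values stay bounded away from zero
along the subsequence. This is a contradiction.
\end{proof}

\subsection{Stability}

We measure the sensitivity of the feature to its threshold by
$$
\omega_T(\gamma)=\Haus\bigl(R^\dagger(T-\gamma),\,R^\dagger(T+\gamma)\bigr).
$$
The features are nested, so this quantity cannot increase when the interval $[T-\gamma,T+\gamma]$ is replaced by a subinterval.
We call $T$ {\em stable} if $\omega_T(\gamma)=O(\gamma)$ as $\gamma\to0$. This is assumption (A6).

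\section{Estimating the Features}
\label{sec::estimation}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $D$, $d$, $s$, $W$, $T_0$, $I$, $M$ and the kernel.
Their values may change between appearances.

\subsection{Estimating the Density}

Let $K$ have bounded, integrable derivatives of orders $0$ to $3$, with $\int K=1$.
Suppose that $\int\|x\|^\nu|K|<\infty$ and that the moments of $K$ of orders $1,\ldots,\nu-1$ vanish.
The Gaussian kernel has $\nu=2$. Put $\hat p(x)=(nh^D)^{-1}\sum_iK((x-X_i)/h)$.
A hat on $f,g,H,G,S,R,R^\dagger$ or $\omega$ means that $p$ is replaced by $\hat p$. Define
$$
\epsilon_n=\sup_W\bigl(\|\hat g-g\|+\|\hat H-H\|\bigr),
\qquad
r_n=h^{\min(\nu,k)}+\sqrt{\frac{\log n}{nh^{D+4}}} .
$$
If $f=\log p$ and $\hat p$ is not positive on $W$, we set $\hat R=\emptyset$ and $\epsilon_n=\infty$.
The following bound is standard.

\begin{lemma}\label{lem::kde}
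Under (B1), if $r_n\leq c$ then $\P(\epsilon_n\leq Cr_n)\geq1-n^{-2}$.
\end{lemma}

\begin{proof}
Consider a partial derivative of $\hat p$ of order $j\leq2$. By Taylor's theorem its bias is at most $Ch^{\min(\nu,k)}$.
It is an average of independent terms bounded by $Ch^{-D-j}$, with variance at most $Ch^{-D-2j}$.
Since $nh^{D+4}\geq\log n$, Bernstein's inequality bounds its deviation from the mean by $Cr_n$ at all points of an
$n^{-2}$-net of $W$, with the required probability. Its Lipschitz constant is at most $Ch^{-D-3}\leq Cn$, so the bound extends to $W$.
If $f=\log p$, use $p\geq1/M$ to pass to the logarithm.
\end{proof}

\subsection{Choosing the Threshold}
\label{sec::choose}

Let $\gamma_n=C_1r_n$, where $C_1$ is a sufficiently large constant. We select
\begin{equation}\label{eq::That}
\hat T=\mathop{\rm argmin}\bigl\{\hat\omega_T(\gamma_n):\ T\in I\cap(T_1+\gamma_n\mathbb{Z})\bigr\},
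\end{equation}
taking the smallest minimizer. GPVW recommend looking for a flat stretch in the empirical distribution function of the signatures.
Rule (\ref{eq::That}) is a geometric counterpart: it looks for a stretch over which the feature itself hardly moves.

\section{Examples}
\label{sec::examples}

The examples below show that unstable thresholds can be plentiful. They also supply the densities for the lower bounds.

\subsection{Flat Ridges with a Prescribed Signature}
\label{sec::flat}

Write $x=(u,v)\in\R^d\times\R^{D-d}$. After a translation, $[-2\ell_0,2\ell_0]^d\times\{0\}$ is interior to $W$ for some $\ell_0>0$.
Let $Q_0=[0,\ell_0]^d$, $\delta_0=1$ and $\delta_j=2^{-j}j^{-2}$ for $j\geq1$.
Take smooth functions $b_j\geq0$, supported in $[-2\ell_0,2\ell_0]^d$, and numbers $A_j\geq 0$ with
\begin{equation}\label{eq::b}
\|\nabla^mb_j\|_\infty\leq C_mA_j\delta_j^{-m}\quad(m\geq0),\qquad\sum_{j\geq0}A_j\delta_j^{-k}<\infty .
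\end{equation}
For $0<\kappa\leq1$ put $\kappa_j=\kappa\delta_j$ and
$$
F(u,v)=\sum_{j\geq0}\kappa_j^2\,b_j(u)\left(e^{-\|v\|^2/(2\kappa_j^2)}-1\right).
$$
The $m$-th derivatives of the $j$-th term are $O(A_j\kappa_j^{2-m})$. By interpolation its H\"older norm is
$O(A_j\kappa_j^{-k})$, and so $\|F\|_s<\infty$.

Next we define small perturbations. Let $\zeta_1(u)$ and $\zeta_2(v)$ be smooth and supported in the open unit balls, with
$0\leq\zeta_1\leq1$, $\zeta_1(0)=1$, $\int\zeta_2=0$, and $\zeta_2(v)=-\|v\|^2/2$ near $0$.
The {\em spike} with base $B(z,w)\subset Q_0$ is the function
$$
w^s\,\zeta_1((u-z)/w)\,\zeta_2(v/w),
$$
and we call $w^k$ its {\em height}.
A {\em spike sum} $\Pi$ is a sum of at most countably many spikes with disjoint bases and radii at most $w_0$; we allow $\Pi=0$.
The supports are disjoint and $\nabla\Pi$ vanishes on $\{v=0\}$. Hence
\begin{equation}\label{eq::Pi}
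\|\Pi\|_s\leq C,\qquad\|\nabla^m\Pi\|_\infty\leq Cw_0^{s-m}\quad(0\leq m\leq3),\qquad\|\nabla\Pi(u,v)\|\leq Cw_0^k\|v\| .
\end{equation}

Finally we turn functions into densities. Let $\chi:\R^D\to[0,1]$ be smooth, compactly supported, and equal to one on a neighborhood of $W$.
Let $\bar p$ be a smooth density with compact support disjoint from that of $\chi$. Put $c_0=\min\{1,1/(2\int\chi)\}$.
Let $\mu=1$ if $f=p$ and $\mu=c_0$ if $f=\log p$. If $|F'|\leq c_0/2$ on the support of $\chi$, then
$$
p[F']=(c_0+\mu F')\chi+\Bigl(1-\int(c_0+\mu F')\chi\Bigr)\bar p
$$
is a density with values in $[c_0/2,2c_0]$ on $W$. There, up to an additive constant, $f=F'$ or $f=\log(1+F')$.

\begin{lemma}\label{lem::flat}
For small enough $\kappa$ there are $w_0>0$ and $M$ such that, for every spike sum $\Pi$, the density $p[F+\Pi]$ belongs to $\cP(M)$ and,
for $t\geq T_0$,
$$
R^\dagger(t)=\{(u,0):\ a(u)\geq t\},\qquad
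a(u)=\sum_jb_j(u)+\sum_{\rm spikes}w^k\zeta_1((u-z)/w).
$$
\end{lemma}

\begin{proof}
In this proof the implied constants depend on (\ref{eq::b}) but not on $\kappa$.
Let $b(u,v)=\sum_jb_j(u)e^{-\|v\|^2/(2\kappa_j^2)}=O(1)$. Differentiating term by term gives
$F=O(\kappa^2)$, $\nabla F=O(\kappa)$, $\nabla^2F=O(1)$, and
$$
\nabla_vF=-bv,\quad\nabla_uF=O(\kappa\|v\|),\quad\nabla_v^2F\succeq-b\,\Id,\quad\nabla^2F=\diag(0,\nabla_v^2F)+O(\kappa).
$$
For the second relation we used $1-e^{-y^2/2}\leq|y|$.
Take $w_0\leq\kappa$. By (\ref{eq::Pi}), for either choice of $f$, the gradient $g$ is a positive multiple of
$(0,-bv)+O(\kappa\|v\|)$, and $H=\diag(0,\nabla_v^2F)+O(\kappa)$.

Suppose that $S(x)\geq T_0$, so that $\lambda_{d+1}\leq-T_0$. For small $\kappa$, Weyl's inequality gives
$\nabla_v^2F\preceq-(T_0/2)\Id$ and $\lambda_d-\lambda_{d+1}\geq T_0/2$. In particular $b\geq T_0/2$.
By the Davis--Kahan theorem, $L$ is within $O(\kappa)$ of the projector onto the $v$ coordinates.
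So $G$ is also a positive multiple of $(0,-bv)+O(\kappa\|v\|)$, and it cannot vanish unless $v=0$.

At $v=0$ we have $F+\Pi=0$, $g=0$ and $H=\diag(0,-a(u)\Id)$, so $S=a(u)$. This proves the formula for $R^\dagger(t)$.
On $R^\dagger(T_0)$ the matrix $\nabla G=LH$ has rank $D-d$, so $p[F]$ is regular.
After decreasing $w_0$, Lemma \ref{lem::open} and (\ref{eq::Pi}) give one $M$ that works for all $\Pi$.
\end{proof}

\subsection{A Prescribed Threshold}

Fix $T\in I$. Take $\max b_0=T$ and $b_j=0$ for $j\geq1$. The feature at $T$ is nonempty for $p[F]$ and empty for
$p[(1-n^{-2})F]$. For large $n$ both densities lie in one class $\cP(M)$, by Lemma \ref{lem::open}, and the total variation distance between the laws
of the two samples tends to zero. Thus no estimator is uniformly consistent at a threshold that is fixed in advance.
This is why the threshold is allowed to vary in our uniform results.

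\subsection{Staircases}
\label{sec::stairs}

Call $Q_0$ the cube of level $0$. To get the cubes of level $j$, cut each cube of level $j-1$ into $2^d$ equal cubes and shrink each
about its center by the factor $1-(j+1)^{-2}$. The product of all these factors is $1/2$, so the side $\ell_j$ at level $j$ satisfies
$\ell_02^{-j-1}\leq\ell_j\leq\ell_02^{-j}$. The shrinking leaves margins of width at least $c\delta_j$.
Number the children of each cube $0,\ldots,2^d-1$.
Using smooth cutoffs in the margins, we obtain for $j\geq1$ a function $b_j$ that equals $iA_j$ on every level $j$ child numbered $i$,
takes values in $[0,(2^d-1)A_j]$, and satisfies the derivative bounds in (\ref{eq::b}).

\smallskip
{\em The case $s<d+2$.}
Let $b_0=T_*$ on $Q_0$ and $A_j=(T_2-T_*)2^{-jd}$. The series in (\ref{eq::b}) converges because $k<d$.
Since $(2^d-1)\sum_{j>J}A_j=A_J$, the cubes of level $J$ can be listed as $Q_{J,i}$, $0\leq i<2^{Jd}$, so that
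\begin{equation}\label{eq::stairs}
t_i\leq\sum_jb_j\leq t_i+A_J\ \ {\rm on}\ Q_{J,i},\qquad t_i=T_*+iA_J .
\end{equation}
Each $T\in I$ lies in some $[t_i,t_i+A_J]$. For the density $p[F]$ and large $J$, the cube $Q_{J,i}\times\{0\}$ is then contained in
$R^\dagger(T-2A_J)$ and disjoint from $R^\dagger(T+2A_J)$. Looking at its center, we get
$$
\omega_T(2A_J)\geq\ell_J/2\geq cA_J^{1/d}.
$$
Here $d\geq2$, so (A6) fails at {\em every} threshold in $I$.

\smallskip
{\em The case $s>d+2$.}
Let $b_0=T_1$ on $Q_0$ and $A_j=c2^{-jk}j^{-2k-2}$ for $j\geq1$. Again (\ref{eq::b}) holds.
For small $c$, the numbers $T_1+\sum_{j\geq1}i_jA_j$ with $i_j\in\{0,\ldots,2^d-1\}$ form a Cantor set in $I$.
Because $(2^d-1)\sum_{j>J}A_j\leq\frac{2^d-1}{2^k-1}A_J$, its $J$-th stage has $2^{Jd}$ intervals of length at most $A_J$,
separated by gaps of at least a constant times $A_J$. By the mass distribution principle, its Hausdorff dimension is $d/k$.
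For $T$ in this set, $|a-T|\leq A_J$ on the cube with digits $i_1,\ldots,i_J$. So $\omega_T(2A_J)\geq\ell_J/2$ as before, and $T$ is unstable.

\section{Asymptotic Theory}
\label{sec::theory}

We first bound the estimation error in terms of $\omega_T$. We then show that $\omega_T$ is small for most $T$, and deduce the rates.
The lower bounds come last.

\subsection{Perturbing the Ridge}

Let $Q=[-2,2]^d$.

\begin{lemma}\label{lem::perturb}
There is a constant $C_0$ such that the following hold for all $p\in\cP(M)$.

(a) There are at most $C$ maps $\phi_i:Q\to R$, with $\|\phi_i\|_k\leq C$ and $\|H\circ\phi_i\|_k\leq C$,
such that the sets $\phi_i([-1,1]^d)$ cover $R^\dagger(T_0)$.

(b) If $C_0\epsilon_n\leq\gamma\leq c$, then for all $T\in I$,
$$
\Haus\bigl(\hat R^\dagger(T),R^\dagger(T)\bigr)\leq\gamma+\min\{\omega_T(\gamma),\hat\omega_T(\gamma)\},
\qquad\hat\omega_T(\gamma)\leq2\gamma+\omega_T(2\gamma).
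$$
\end{lemma}

\begin{proof}
Let $x$ satisfy the premise of (B2). Put $V=V(x)$ and $\Phi(y)=V^TG(y)$.
By (B1), (B2) and $k>1$, there is a constant $\delta>0$ such that, on $B(x,\delta)\subset W$,
$$
\lambda_{d+1}\leq-\frac{T_0}{2},\quad\lambda_d-\lambda_{d+1}\geq\frac1{2M},\quad\|L-L(x)\|\leq\frac14,\quad
\|G\|_k\leq C,\quad\|\nabla\Phi-\nabla\Phi(x)\|\leq\frac1{2M}.
$$
Let $\tilde f$ be either $f$ or $\hat f$, with $\epsilon_n\leq c$ in the second case.
By the Weyl and Davis--Kahan inequalities, on the same ball we have $\tilde\lambda_{d+1}<\min(0,\tilde\lambda_d)$,
$\|\tilde L-L(x)\|\leq1/2$ and $\|\tilde G-G\|\leq C\epsilon_n$.
If $V^T\tilde G(y)=0$, then $\tilde G(y)=(\tilde L(y)-L(x))\tilde G(y)$, which forces $\tilde G(y)=0$.
Inside $B(x,\delta)$, the ridge of $\tilde f$ is therefore the zero set of $V^T\tilde G$.

For (a), take $x\in R^\dagger(T_0)$ and apply the implicit function theorem to $\Phi$. The bounds above are uniform.
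So near $x$ the ridge is a graph over a cube of constant size in $\ker\nabla\Phi(x)$, with H\"older norm of order $k$ at most $C$.
Rescale this cube to $Q$. The image of $[-1,1]^d$ then contains $R\cap B(x,c)$.
It remains to let $x$ run through a maximal $c$-separated subset of $R^\dagger(T_0)$.

For (b), suppose also that $\|G(x)\|\leq C\epsilon_n$. Let $A$ be a right inverse of $\nabla\Phi(x)$ with $\|A\|\leq M$.
For $\|z\|\leq\delta/M$,
$$
\|z-V^T\tilde G(x+Az)\|\leq\|z-\Phi(x+Az)+\Phi(x)\|+C'\epsilon_n\leq\|z\|/2+C'\epsilon_n .
$$
So the continuous map $z\mapsto z-V^T\tilde G(x+Az)$ sends the ball of radius $2C'\epsilon_n$ into itself.
By Brouwer's theorem it has a fixed point. Thus the ridge of $\tilde f$ has a point within $C\epsilon_n$ of $x$.

Let $t\geq T_*$. We apply this with $\tilde f=\hat f$ to each $x\in R^\dagger(t)$.
We also apply it with $\tilde f=f$ to each $x\in\hat R^\dagger(t)$. This is allowed: such an $x$ has $S(x)\geq t-C\epsilon_n\geq T_0$ and
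$\dist((g,H),{\cal Z})\leq\epsilon_n$, so (B2) applies, and then $\|G(x)\|=\|G(x)-\hat G(x)\|\leq C\epsilon_n$.
Since $|\hat S-S|\leq C\epsilon_n$ and $S$ is Lipschitz on $B(x,\delta)$, we obtain, for large enough $C_0$,
\begin{equation}\label{eq::sandwich}
R^\dagger(t)\subset\hat R^\dagger(t-\gamma)\oplus\gamma,\qquad\hat R^\dagger(t)\subset R^\dagger(t-\gamma)\oplus\gamma\qquad(t\geq T_*).
\end{equation}
Write $\omega=\omega_T(\gamma)$. If $\omega={\rm diam}(W)$, the bound $\gamma+\omega$ is trivial.
Otherwise $R^\dagger(T-\gamma)\subset R^\dagger(T+\gamma)\oplus\omega$, and (\ref{eq::sandwich}) gives
$$
\hat R^\dagger(T)\subset R^\dagger(T-\gamma)\oplus\gamma\subset R^\dagger(T)\oplus(\gamma+\omega),\qquad
R^\dagger(T)\subset R^\dagger(T+\gamma)\oplus\omega\subset\hat R^\dagger(T)\oplus(\gamma+\omega).
$$
The bound with $\hat\omega_T$ follows by symmetry. For the last inequality, pass in the same way from $\hat R^\dagger(T-\gamma)$ to
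$R^\dagger(T-2\gamma)$, then to $R^\dagger(T+2\gamma)$, and then to $\hat R^\dagger(T+\gamma)$.
\end{proof}

\subsection{Most Thresholds Are Stable}

The signature has kinks where eigenvalues collide or change sign, so we work with its Clarke subdifferential $\partial\sigma(A)$.
This is the convex hull of all limits of gradients of $\sigma$ at points tending to $A$.
It has a closed graph and uniformly bounded values. We use three known facts.

\smallskip
(F1) If $\Psi$ and $\varphi$ are $C^1$ and $\sigma\circ\Psi-\varphi$ has a local maximum at $u$, then
$\nabla\varphi(u)=\nabla\Psi(u)^T\xi$ for some $\xi\in\partial\sigma(\Psi(u))$
\citep[Propositions 2.3.2, 2.3.3 and Theorem 2.3.10]{Cl83}.

\smallskip
(F2) Since $\sigma$ is Lipschitz and semialgebraic, the following holds along any absolutely continuous curve $A(t)$.
For almost every $t$, $\frac{d}{dt}\sigma(A(t))=\langle\xi,A'(t)\rangle$ for all $\xi\in\partial\sigma(A(t))$
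(\citealp[Theorem 5.8]{DDKL20}, building on \citealp{BDLS07}).

\smallskip
(F3) A semialgebraic family of nonempty sets has a semialgebraic selection.
For a semialgebraic family of maps defined on subsets of $\R$, each domain splits into a bounded number of points and open intervals
on which every coordinate of the map is $C^1$ and monotone. The bound depends only on the family
\citep[Chapters 3, 6 and 7]{vdD98}.

\smallskip
Let $\Psi$ be a $C^1$ map from $Q$ to the symmetric matrices. We call $u\in Q$ {\em $\eta$-critical} if
$\|\nabla\Psi(u)^T\xi\|\leq\eta$ for some $\xi\in\partial\sigma(\Psi(u))$. For a cube $Q'\subset Q$ of side $\ell$, put
$$
e(\Psi,Q')=\min_P\ \sup_{Q'}\bigl(\|\Psi-P\|+\ell\|\nabla\Psi-\nabla P\|\bigr),
$$
where $P$ ranges over the symmetric matrix polynomials of degree at most $k$.

\begin{lemma}\label{lem::sard}
The values of $\sigma\circ\Psi$ at the $\eta$-critical points in $Q'$ can be covered by at most $C$ intervals of total length
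at most $C(\eta\ell+e(\Psi,Q'))$.
\end{lemma}

\begin{proof}
Let $P$ attain $e=e(\Psi,Q')$, and let $C_\sigma$ bound the norms of the subgradients of $\sigma$.
A critical point for $\Psi$ need not be nearly critical for $P$, because $\partial\sigma$ jumps.
We therefore treat the approximation error as an extra variable $E$. Let $Y$ be the set of triples $(u,E,\xi)$, with $E$ symmetric, such that
$$
u\in Q',\qquad\|E\|\leq e,\qquad\xi\in\partial\sigma(P(u)+E),\qquad\|\nabla P(u)^T\xi\|\leq\eta+C_\sigma e/\ell .
$$
Let $U=\{\sigma(P(u)+E):\ (u,E,\xi)\in Y\}$. Taking $E=\Psi(u)-P(u)$ shows that $U$ contains the values to be covered.

By quantifier elimination, the graph of $\partial\sigma$ is semialgebraic. Thus $Y$ and $U$ belong to fixed semialgebraic families, whose
parameters are $Q'$, $e$, $\eta$ and the coefficients of $P$.
By (F3) we can choose $(u(t),E(t),\xi(t))\in Y$, for $t\in U$, with $\sigma(P(u(t))+E(t))=t$.
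We can also split $U$ into at most $C$ points and open intervals on which all coordinates of $u$ and $E$ are $C^1$ and monotone.
On such an interval, (F2) gives for almost every $t$
$$
1=\langle\xi(t),\nabla P(u(t))u'(t)+E'(t)\rangle\leq(\eta+C_\sigma e/\ell)\|u'(t)\|+C_\sigma\|E'(t)\| .
$$
By monotonicity, $\int\|u'\|\leq d\ell$ and $\int\|E'\|\leq Ce$.
Integrating shows that the interval has length at most $C(\eta\ell+e)$.
\end{proof}

\begin{theorem}\label{thm::stable}
Let $p\in\cP(M)$. For $0<\gamma\leq T_1-T_0$ and $\gamma\leq\rho\leq1$, let
${\cal U}(\gamma,\rho)=\{T\in I:\ \omega_T(\gamma)>\rho\}$.

(a) For every $s>3$, $\Leb\,{\cal U}(\gamma,\rho)\leq C\gamma\rho^{-d}$.

(b) If $s\geq d+2$, then $\Leb\,{\cal U}(\gamma,\rho)\leq\tau(\gamma/\rho)$, where the function $\tau$ does not depend on $p$ and
$\tau(\eta)\to0$ as $\eta\to0$. If $s>d+2$, we can take $\tau(\eta)=C\eta^{(s-d-2)/(s-3)}$.

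(c) If $s\geq d+2$, there is a compact null set ${\cal N}\subset I$, of Hausdorff dimension at most $d/(s-2)$,
such that every $T\in I\setminus{\cal N}$ is stable.
\end{theorem}

By Section \ref{sec::stairs}, the dimension bound is attained when $s>d+2$, and every threshold can be unstable when $s<d+2$.

\medskip
\begin{proof}
If $T\in{\cal U}(\gamma,\rho)$, there is a point $x$ with
\begin{equation}\label{eq::witness}
x\in R^\dagger(T-\gamma)\qquad{\rm and}\qquad S<T+\gamma\ \ {\rm on}\ R\cap B(x,\rho).
\end{equation}

(a) By Lemma \ref{lem::perturb}(a), $R^\dagger(T_0)$ is a union of at most $C\rho^{-d}$ sets of diameter at most $\rho$.
By (\ref{eq::witness}), the supremum of $S$ over any of these sets that contains $x$ is within $\gamma$ of $T$.
So ${\cal U}(\gamma,\rho)$ is covered by $C\rho^{-d}$ intervals of length $2\gamma$.

(b) Let $\Psi_i=H\circ\phi_i$, and let $\Delta(\eta)$ be the set of values $\sigma(\Psi_i(u))$, over all $i$ and all $\eta$-critical
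points $u$ of $\Psi_i$. We first show that
\begin{equation}\label{eq::critical}
{\cal U}(\gamma,\rho)\subset\Delta(C\gamma/\rho)\oplus\gamma .
\end{equation}
Write the point in (\ref{eq::witness}) as $x=\phi_i(u_0)$ with $u_0\in[-1,1]^d$.
Since $\phi_i$ is Lipschitz, $\sigma\circ\Psi_i<T+\gamma$ on $B(u_0,\rho')\subset Q$, where $\rho'=c\rho$.
The function $\sigma(\Psi_i(u))-2\gamma\|u-u_0\|^2/\rho'^2$ is at least $T-\gamma$ at $u_0$ and less than $T-\gamma$ on the boundary of this ball.
So its maximum over the ball is attained at an interior point $u_1$, and $|\sigma(\Psi_i(u_1))-T|\leq\gamma$.
By (F1), $u_1$ is $(4\gamma/\rho')$-critical. This proves (\ref{eq::critical}).

Cut $Q$ into dyadic cubes of side $\ell$, and let $e_\ell(\Psi)$ be the sum of $e(\Psi,Q')$ over these cubes.
With $\eta=\gamma/\rho$, Lemma \ref{lem::sard} and (\ref{eq::critical}) give
\begin{equation}\label{eq::sum}
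\Leb\,{\cal U}(\gamma,\rho)\leq C\sum_i\ \inf_\ell\bigl\{\eta\ell^{1-d}+\gamma\ell^{-d}+e_\ell(\Psi_i)\bigr\}.
\end{equation}
By Taylor's theorem, $e(\Psi_i,Q')\leq C\ell^k$, and so $e_\ell(\Psi_i)\leq C\ell^{k-d}$.

Suppose that $k>d$. If $\rho^k\leq\gamma$, take $\ell\asymp\eta^{1/(k-1)}$. Then $\gamma\leq\eta^{k/(k-1)}\leq C\ell^k$, and each term in
(\ref{eq::sum}) is at most $C\eta^{(k-d)/(k-1)}$. If $\rho^k>\gamma$, then $\rho>\eta^{1/(k-1)}$, and the bound $C\eta\rho^{1-d}$ from (a)
gives the same conclusion.

Now suppose that $k=d$, so that $d\geq2$. Let $\|\Psi\|_d\leq C$. By Rademacher's theorem, $\nabla^{d-1}\Psi$ is differentiable at almost every $u$.
At such a point, the Taylor polynomial of degree $d$ shows that $\ell^{-d}e(\Psi,Q_\ell(u))\to0$, where $Q_\ell(u)$ is the dyadic cube containing $u$.
These ratios are bounded. By dominated convergence,
\begin{equation}\label{eq::endpoint}
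e_\ell(\Psi)=\int_Q\ell^{-d}e(\Psi,Q_\ell(u))\,du\to0\qquad{\rm as}\ \ell\to0 .
\end{equation}
The set $\{\|\Psi\|_d\leq C\}$ is compact in $C^1(Q)$, and each $e_\ell$ is a continuous seminorm on $C^1(Q)$.
For any $\alpha>0$, the open sets $\{e_\ell<\alpha\}$ cover this compact set, so finitely many of them do.
Hence there is an $\ell_\alpha>0$, independent of $p$, such that each $\Psi_i$ has $e_\ell(\Psi_i)<\alpha$ for some $\ell\geq\ell_\alpha$.
Since $\gamma\leq\eta$, (\ref{eq::sum}) yields (b) with $\tau(\eta)=C\inf_{\alpha>0}(\alpha+\eta\ell_\alpha^{-d})$.

(c) Let ${\cal N}=I\cap\Delta(0)$. By Lemma \ref{lem::sard} it is covered by $C\ell^{-d}$ intervals of length $C\ell^k$, which bounds its dimension.
Its measure is at most $C\sum_ie_\ell(\Psi_i)$. This tends to zero with $\ell$, by (\ref{eq::endpoint}) if $k=d$.
Because $\partial\sigma$ is bounded and has a closed graph, the sets $\Delta(\eta)$ are compact and decrease to $\Delta(0)$ as $\eta\downarrow0$.
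So for $T\in I\setminus{\cal N}$ there is an $\eta_0\in(0,1)$ with $T\notin\Delta(\eta_0)\oplus\eta_0$.
Then (\ref{eq::critical}) gives $\omega_T(\gamma)\leq C\gamma/\eta_0$ for all small $\gamma$.
\end{proof}

\subsection{Upper Bounds}

The next theorem replaces (\ref{eq::old}).

\begin{theorem}\label{thm::ae}
Let $p$ be regular, with $\|p\|_s<\infty$ for some $s>3$, and let $r_n\to0$. With probability one:

(a) At every stable $T\in I$,
$$
\Haus\bigl(\hat R^\dagger(T),R^\dagger(T)\bigr)=O(r_n)=O\left(h^{\min(\nu,s-2)}+\sqrt{\frac{\log n}{nh^{D+4}}}\right).
$$
If $s\geq d+2$, this covers every $T\in I$ outside a nonrandom compact null set of Hausdorff dimension at most $d/(s-2)$.

(b) For every $s>3$, the error is $O((r_n\log^2n)^{1/d})$ at almost every $T\in I$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem::open}, $p\in\cP(M)$ for some $M$. By Lemma \ref{lem::kde} and the Borel--Cantelli lemma, almost surely
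$\epsilon_n\leq Cr_n$ for all large $n$. Lemma \ref{lem::perturb}(b) then bounds the error by $Cr_n+\omega_T(Cr_n)$ for all $T\in I$.
Together with Theorem \ref{thm::stable}(c), this gives (a).

For (b), Theorem \ref{thm::stable}(a) gives $\Leb\,{\cal U}(2^{-j},(j^22^{-j})^{1/d})\leq Cj^{-2}$ for large $j$.
Almost every $T$ lies in only finitely many of these sets. For such $T$, monotonicity gives
$\omega_T(\gamma)=O((\gamma\log^2(1/\gamma))^{1/d})$. Finally, $\log(1/r_n)\leq\log n$ for large $n$.
\end{proof}

{\bf Remark:}
Part (a) also holds for modes ($d=0$), with $L=\Id$ and no gap condition. The proof of Lemma \ref{lem::perturb}(b) is unchanged.
The set $R^\dagger(T_0)$ is then finite, so only finitely many thresholds are unstable. We make no optimality claim for $d=0$.

\smallskip
The constants in Theorem \ref{thm::ae} depend on $p$ and $T$. We now make the bound uniform and remove the extra logarithm.
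Recall $\rho_n$ from (\ref{eq::rate}).

\begin{theorem}\label{thm::uniform}
Let $s>3$, $\nu\geq s-2$ and $h=(\log n/n)^{1/(2s+D)}$.

(a) Let $\hat T$ be given by (\ref{eq::That}). For all $n\geq C$ and all $p\in\cP(M)$, with probability at least $1-n^{-2}$,
$$
\Haus\bigl(\hat R^\dagger(\hat T),R^\dagger(\hat T)\bigr)\leq\gamma_n+\hat\omega_{\hat T}(\gamma_n)\leq C\rho_n .
$$

(b) If $T$ is uniform on $I$ and independent of the data, then $\Haus(\hat R^\dagger(T),R^\dagger(T))=O_P(\rho_n)$, uniformly over $\cP(M)$.
\end{theorem}

\begin{proof}
Here $\rho_n\asymp\gamma_n$ if $s\geq d+2$, and $\rho_n\asymp\gamma_n^{1/d}$ otherwise.
By Theorem \ref{thm::stable}(a,b), for each $\alpha>0$ there is a $C_\alpha$ such that, for large $n$ and all $p\in\cP(M)$,
\begin{equation}\label{eq::most}
\Leb\,{\cal U}(3\gamma_n,C_\alpha\rho_n)\leq\alpha(T_2-T_1).
\end{equation}
By Lemma \ref{lem::kde}, if $C_1$ is large enough then $C_0\epsilon_n\leq\gamma_n$ with probability at least $1-n^{-2}$.
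On this event Lemma \ref{lem::perturb}(b) applies with $\gamma=\gamma_n$. Together with (\ref{eq::most}), it gives (b). It also gives the first inequality in (a).

Now take $\alpha=1/2$. Some $T\in I$ has $\omega_T(3\gamma_n)\leq C\rho_n$, and some grid point $T'$ is within $\gamma_n$ of it. Hence
$$
\hat\omega_{\hat T}(\gamma_n)\leq\hat\omega_{T'}(\gamma_n)\leq2\gamma_n+\omega_{T'}(2\gamma_n)\leq2\gamma_n+\omega_T(3\gamma_n)\leq C\rho_n .
$$
\end{proof}

\subsection{Lower Bounds}

In this section an estimator is any measurable, possibly randomized, compact subset $\tilde R$ of $W$.
It may come with a threshold $\tilde T\in I$ of its own choosing. This includes both settings of Theorem \ref{thm::uniform}.

\begin{theorem}\label{thm::lower}
Let $s>3$. There are $M_0$ and $c>0$ such that the following hold for all $M\geq M_0$.

(a) We have
$$
\liminf_{n\to\infty}\ \inf_{\tilde R,\tilde T}\ \sup_{p\in\cP(M)}
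\P_p\Bigl(\Haus\bigl(\tilde R,R^\dagger(\tilde T)\bigr)\geq c\rho_n\Bigr)\geq\frac14 .
$$

(b) Let $s<d+2$. For any sequence of estimators $\tilde R_n(T)$, jointly measurable in $T$ and the data, there are a single density
$p\in\cP(M)$ and a set of thresholds $T\in I$ of positive measure at which
$$
\limsup_{n\to\infty}\ \P_p\Bigl(\Haus\bigl(\tilde R_n(T),R^\dagger(T)\bigr)\geq c\rho_n\Bigr)\geq\frac14 .
$$
\end{theorem}

\begin{proof}
Steps 1--4 treat $s<d+2$, and Step 5 treats $s\geq d+2$. The small constant $\alpha>0$ is chosen below.

\smallskip
{\em Step 1: The prior.}
Let $F$ be the first staircase of Section \ref{sec::stairs}. Put $w=(3A_J)^{1/k}$, where $J$ is the least integer for which
$nw^{2s+D}\leq\alpha\log n$. Then $w\asymp(\alpha\log n/n)^{1/(2s+D)}$ and, for fixed $\alpha$, $\ell_J\asymp w^{k/d}\asymp\rho_n$.
Let $Q_i'$ be the cube of side $\ell_J/3$ concentric with $Q_{J,i}$.
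It contains $m\asymp(\ell_J/w)^d\asymp w^{k-d}$ disjoint balls $B(z_{ij},w)$. Let $\Pi_{ij}$ be the spikes with these bases; each has height $3A_J$.
For large $n$, the number $N=2^{Jd}$ of cubes and the number $m$ satisfy
$$
Nm\leq n,\qquad m\geq n^{c_2},\qquad c_2=\frac{d-k}{2(2s+D)} .
$$

Let $\Pi^0$ be a fixed finite spike sum, which is zero in part (a), and let $p_0=p[F+\Pi^0]$.
Call $i$ {\em free} if $Q_{J,i}$ meets no base of $\Pi^0$.
Independently for each free $i$, let $\theta_i=0$ with probability $1/2$, and otherwise let $\theta_i$ be uniform on $\{1,\ldots,m\}$.
With $\Pi_{i0}=0$, put
$$
p_\theta=p\Bigl[F+\Pi^0+\sum_i\Pi_{i\theta_i}\Bigr]=p_0+\mu\sum_i\Pi_{i\theta_i}.
$$
By Lemma \ref{lem::flat}, all these densities lie in one class $\cP(M_0)$.

\smallskip
{\em Step 2: The data reveal no spike.}
Let $\Lambda_{ij}=\prod_{l=1}^n(1+\mu\Pi_{ij}(X_l)/p_0(X_l))$.
The spikes have disjoint supports, so the likelihood ratio of $p_\theta$ to $p_0$ is $\prod_i\Lambda_{i\theta_i}$.
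The posterior odds of $\theta_i\neq0$ are therefore $Z_i=m^{-1}\sum_{j=1}^m\Lambda_{ij}$.
We claim that, for small $\alpha$,
\begin{equation}\label{eq::odds}
\sup_\theta\ \P_\theta\bigl(\max_i|Z_i-1|>1/2\bigr)\to0 .
\end{equation}
Consider the cells $B(z_{ij},w)\times B(0,w)$. Spikes integrate to zero, so the probability of a cell does not depend on $\theta$.
It is at most $Cw^D$, and $nw^D$ grows like a power of $n$.
By Chernoff's bound, with probability tending to one, no cell holds more than $2Cnw^D$ observations.
Condition on which observations fall in which cell, and assume this bound. The $\Lambda_{ij}$ are then independent.

If $j\neq\theta_i$, then $\Lambda_{ij}$ is a product of independent factors $1+Y_l$ with $\E Y_l=0$ and $|Y_l|\leq Cw^s$.
So $\E\Lambda_{ij}=1$ and, by $1+y\leq e^y$ and Hoeffding's lemma,
$$
\E\Lambda_{ij}^q\leq\exp(Cq^2nw^{2s+D})\leq n^{Cq^2\alpha}\qquad(q\geq2),
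$$
where $C$ does not depend on $q$ or $\alpha$.
If $j=\theta_i$, the $q$-th moment equals the $(q+1)$-th moment under $p_0$, so the same bound holds with a larger $C$.
Apply the Marcinkiewicz--Zygmund inequality to the terms with $j\neq\theta_i$, and add the remaining term by Minkowski's inequality. This gives
$$
\E|Z_i-1|^q\leq C_q\,m^{-q/2}\,n^{Cq^2\alpha}.
$$
Choose $q\geq6/c_2$, and then $\alpha$ with $Cq^2\alpha\leq1$.
Markov's inequality and a union bound over at most $n$ indices prove (\ref{eq::odds}).

When $\max_i|Z_i-1|\leq1/2$, the events $\theta_i=0$ and $\theta_i\neq0$ both have posterior probability at least $1/3$, for every free $i$.
So any rule that picks an index $i$ from the data and guesses whether $\theta_i=0$ satisfies, under the prior,
\begin{equation}\label{eq::guess}
\P(\mbox{$i$ is free and the guess is wrong})\geq\tfrac13\,\P(\mbox{$i$ is free})-o(1),
\end{equation}
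uniformly over such rules.

\smallskip
{\em Step 3: An accurate estimator would reveal a spike.}
For large $J$, the intervals $(t_i+2A_J,\,t_i+3A_J]$, $0\leq i<N$, cover $I$. Let $i=i(T)$ be the index of the one containing $T$, and suppose that it is free.
We use (\ref{eq::stairs}) and Lemma \ref{lem::flat}.
If $\theta_i\neq0$, then $a\geq t_i+3A_J\geq T$ at the center of the spike, so $R^\dagger(T)$ meets $Q_i'\times\{0\}$.
If $\theta_i=0$, then $a\leq t_i+A_J<T-A_J$ on $Q_{J,i}$, so no point of $R^\dagger(T)$ is closer than $\ell_J/3$ to $Q_i'\times\{0\}$.
Both conclusions persist if further spikes of height at most $A_J$ are added to the spike sum.

Guess that $\theta_i\neq0$ if and only if $\tilde R$ has a point closer than $\ell_J/6$ to $Q_i'\times\{0\}$.
A wrong guess implies $\Haus(\tilde R,R^\dagger(T))\geq\ell_J/6\geq c\rho_n$.
Taking $\Pi^0=0$ and $i=i(\tilde T)$ in (\ref{eq::guess}) proves (a) for $s<d+2$.

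\smallskip
{\em Step 4: A single density.}
Let $T$ be uniform on $I$ and independent of the data. We choose sample sizes $n_1<n_2<\cdots$ and spikes inductively,
taking for $\Pi^0$ at stage $l$ the sum of all earlier spikes. Write $J_l,w_l,m_l,N_l$ for the quantities of Step 1 at $n=n_l$.

The bases chosen at stage $l'$, with their radii doubled, have total volume at most $CN_{l'}w_{l'}^d\leq C/m_{l'}$.
If $n_l$ is large, a cube of level $J_l$ that meets an earlier base lies inside the doubled base.
Each cube has volume at least $c/N_l$, and $i(T)$ takes each value with probability at most $C/N_l$. Hence
$$
\P(\mbox{$i(T)$ is not free at stage $l$})\leq C\sum_{l'<l}1/m_{l'}\leq1/20,
$$
provided that the $n_l$ are chosen large enough. By (\ref{eq::guess}), for large $n_l$ there is a $\theta$ under which, with probability at least $0.3$,
$i(T)$ is free and the guess based on $\tilde R_{n_l}(T)$ is wrong. We add the spikes of this $\theta$ and go on to the next stage.

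Let $p$ be the density that contains the spikes of all stages. Their bases are disjoint, so $p\in\cP(M_0)$.
We may assume that the $J_l$ increase strictly. Since $d\geq2$, spikes added after stage $l$ have height at most $3A_{J_l+1}\leq A_{J_l}$,
so Step 3 still applies at stage $l$. They change the law of $n_l$ observations by at most $Cn_lw_{l+1}^s$ in total variation,
which is below $0.05$ if $n_{l+1}$ is large. Thus, for every $l$,
$$
\frac1{T_2-T_1}\int_I\P_p\Bigl(\Haus\bigl(\tilde R_{n_l}(T),R^\dagger(T)\bigr)\geq c\rho_{n_l}\Bigr)\,dT\geq\frac14 .
$$
By the reverse Fatou lemma, the upper limit of the integrand has average at least $1/4$. This proves (b).

\smallskip
{\em Step 5: The case $s\geq d+2$.}
Here a standard application of Fano's inequality suffices. Build $F$ from $b_0=T_2+1$ on $Q_0$ and $b_j=0$ for $j\geq1$.
Let $w=(\alpha\log n/n)^{1/(2s+D)}$. Take $m\asymp w^{-d}$ disjoint balls $B(z_j,w)\subset Q_0$, and put $x_j=(z_j,0)$.
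Let $\zeta_3$ be smooth, supported in the unit ball of $\R^D$, odd in $y_D$, and equal to $y_1y_D$ near $0$. Put
$$
F_j(x)=F(x)+\beta u_1+w^s\zeta_3((x-x_j)/w),\qquad p_j=p[F_j].
$$
By Lemma \ref{lem::open}, for a small fixed $\beta>0$ and large $n$, all $p_j$ lie in one class $\cP(M_0)$.
Let ${\bf e}_1,\ldots,{\bf e}_D$ be the coordinate vectors. At $x_i$,
$$
\nabla F_j=\beta{\bf e}_1,\qquad
\nabla^2F_j=\diag(0,-(T_2+1)\Id)+{\bf 1}\{i=j\}\,w^k({\bf e}_1{\bf e}_D^T+{\bf e}_D{\bf e}_1^T).
$$
If $f=\log p$, then $g$ and $H$ are obtained by dividing these by $1+\beta u_1$ and subtracting an $O(\beta^2)$ multiple of
${\bf e}_1{\bf e}_1^T$ from the second. In either case, under $p_j$ we have $x_i\in R^\dagger(T_2)$ for all $i\neq j$.
At $x_j$, the lower eigenvector of the $2\times2$ block in the coordinates $1$ and $D$ has first component of exact order $w^k$.
So $\|G(x_j)\|\geq cw^k$. The gap at $x_j$ is bounded below, so $G$ is $C$-Lipschitz on a ball of constant radius around $x_j$.
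It follows that $\dist(x_j,R)\geq c_3w^k$ for a constant $c_3>0$.

Whatever $\tilde T\in I$ is, if $\Haus(\tilde R,R^\dagger(\tilde T))<c_3w^k/2$, then $j$ is the unique maximizer of $\dist(x_i,\tilde R)$ over $i$.
On the other hand, the Kullback--Leibler divergence between any two of the sample laws is at most
$n\int(p_j-p_i)^2/p_i\leq Cnw^{2s+D}=C\alpha\log n$, while $\log m\geq d\log n/(2(2s+D))$ for large $n$.
For small $\alpha$, Fano's inequality shows that any rule misidentifies some $j$ with probability at least $1/2$.
Since $w^k\asymp\rho_n$, this completes the proof.
\end{proof}

\section{Discussion}
\label{sec::discussion}

Theorems \ref{thm::uniform} and \ref{thm::lower} show that $\rho_n$ is the minimax rate for singular features when
the threshold is drawn at random from an interval or is chosen by the estimator.
With $d+2$ derivatives, the stability assumption of GPVW holds at almost every threshold. With fewer, it can fail at all of them,
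and the optimal exponent is divided by $d$. Several questions remain.

First, rule (\ref{eq::That}) uses $s$ and the constant $C_1$, which depends on the model. A random threshold avoids $C_1$.
It would be useful to calibrate $\gamma_n$ from the data, perhaps with the bootstrap.

Second, for a fixed density with $s<d+2$, Theorems \ref{thm::ae}(b) and \ref{thm::lower}(b) differ by a logarithmic factor.
We do not know the exact rate at almost every threshold in that case.

Finally, we still require the sharp part of the ridge to be nondegenerate, which rules out intersections with a large signature.
Also, like (\ref{eq::old}), our bounds concern the exact ridge of $\hat f$ rather than the output of a particular algorithm.
The methods of \citet{Q23} and \citet{QP21} may help with these two points.

\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}

\bibitem[Barbet et~al.(2016)]{BDDR16}
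L.~Barbet, M.~Dambrine, A.~Daniilidis and L.~Rifford.
Sard theorems for Lipschitz functions and applications in optimization.
{\em Israel Journal of Mathematics}, 212, 2016.

\bibitem[Bates(1993)]{B93}
S.~M. Bates. Toward a precise smoothness hypothesis in Sard's theorem.
{\em Proceedings of the American Mathematical Society}, 117, 1993.

\bibitem[Bolte et~al.(2007)]{BDLS07}
J.~Bolte, A.~Daniilidis, A.~Lewis and M.~Shiota. Clarke subgradients of stratifiable functions.
{\em SIAM Journal on Optimization}, 18, 2007.

\bibitem[Bourgain et~al.(2012)]{BKK}
J.~Bourgain, M.~V. Korobkov and J.~Kristensen.
On the Morse--Sard property and level sets of $W^{n,1}$ Sobolev functions on $\R^n$. arXiv:1201.1416, 2012.

\bibitem[Cadre(2006)]{C06}
B.~Cadre. Kernel estimation of density level sets. {\em Journal of Multivariate Analysis}, 97, 2006.

\bibitem[Chen et~al.(2015)]{CGW15}
Y.-C. Chen, C.~R. Genovese and L.~Wasserman. Asymptotic theory for density ridges.
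{\em Annals of Statistics}, 43, 2015.

\bibitem[Clarke(1983)]{Cl83}
F.~H. Clarke. {\em Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem[Davis et~al.(2020)]{DDKL20}
D.~Davis, D.~Drusvyatskiy, S.~Kakade and J.~D. Lee. Stochastic subgradient method converges on tame functions.
{\em Foundations of Computational Mathematics}, 20, 2020.

\bibitem[Genovese et~al.(2014)]{GPVW14}
C.~R. Genovese, M.~Perone-Pacifico, I.~Verdinelli and L.~Wasserman. Nonparametric ridge estimation.
{\em Annals of Statistics}, 42, 2014.

\bibitem[Genovese et~al.(2016)]{GPVW16}
C.~R. Genovese, M.~Perone-Pacifico, I.~Verdinelli and L.~Wasserman. Finding singular features. arXiv:1606.00265, 2016.

\bibitem[Grinberg(1985)]{G85}
E.~L. Grinberg. On the smoothness hypothesis in Sard's theorem. {\em American Mathematical Monthly}, 92, 1985.

\bibitem[Ingster and Suslina(2003)]{IS03}
Yu.~I. Ingster and I.~A. Suslina. {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

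\bibitem[Ioffe(2006)]{I07}
A.~D. Ioffe. A Sard theorem for tame set-valued mappings. arXiv:math/0607697, 2006.

\bibitem[Matas et~al.(2004)]{M04}
J.~Matas, O.~Chum, M.~Urban and T.~Pajdla. Robust wide-baseline stereo from maximally stable extremal regions.
{\em Image and Vision Computing}, 22, 2004.

\bibitem[Qiao(2023)]{Q23}
W.~Qiao. Confidence regions for filamentary structures. arXiv:2311.17831, 2023.

\bibitem[Qiao(2026)]{Q26}
W.~Qiao. Stable density ridges: consistency and convergence of subspace constrained mean shift. arXiv:2608.05112, 2026.

\bibitem[Qiao and Polonik(2016)]{QP16}
W.~Qiao and W.~Polonik. Theoretical analysis of nonparametric filament estimation. {\em Annals of Statistics}, 44, 2016.

\bibitem[Qiao and Polonik(2021)]{QP21}
W.~Qiao and W.~Polonik. Algorithms for ridge estimation with convergence guarantees. arXiv:2104.12314, 2021.

\bibitem[Rinaldo et~al.(2012)]{R12}
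A.~Rinaldo, A.~Singh, R.~Nugent and L.~Wasserman. Stability of density-based clustering.
{\em Journal of Machine Learning Research}, 13, 2012.

\bibitem[Singh et~al.(2009)]{SSN09}
A.~Singh, C.~Scott and R.~Nowak. Adaptive Hausdorff estimation of density level sets. {\em Annals of Statistics}, 37, 2009.

\bibitem[Tsybakov(1997)]{T97}
A.~B. Tsybakov. On nonparametric estimation of density level sets. {\em Annals of Statistics}, 25, 1997.

\bibitem[van den Dries(1998)]{vdD98}
L.~van den Dries. {\em Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Whitney(1935)]{W35}
H.~Whitney. A function not constant on a connected set of critical points. {\em Duke Mathematical Journal}, 1, 1935.

\bibitem[Yomdin(1983)]{Y83}
Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. {\em Mathematische Annalen}, 264, 1983.

\end{thebibliography}

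\end{document}
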